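# How Much Time Does a Deterministic Learner Need to Learn One Bit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon proved that randomization saves at most a factor $2\log|\mathcal C|$ in the number of queries needed to learn a class $\mathcal C$ exactly. We show that nothing of this kind holds for running time. We construct a class that a zero-error randomized algorithm learns in polynomial time from proper equivalence queries. No deterministic algorithm does so, even with membership queries, unless collisions in all compressing circuits can be found in randomized polynomial time. This worst-case assumption follows from the hardness of factoring and is believed to hold alongside P = BPP. Under its subexponential version, five queries suffice for the randomized learner, while deterministic learners need time $2^{n^{\Omega(1)}}$. The lower bounds already hold for halving a version space of size two. Under an additional assumption, we also obtain a separation when the learner's coins are public.

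## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies a target from a known class $\mathcal C$ by posing queries to an adversary. Simon [19] compared deterministic and randomized learners through the *halving complexity* $\mathrm{HC}_*$, the number of queries needed to eliminate half of the remaining candidates. For the deterministic and randomized query complexities DLC and RLC, he proved

$$\tfrac12\,\mathrm{HC}_*<\mathrm{RLC}\le \mathrm{DLC}\le \log|\mathcal C|\cdot \mathrm{HC}_* .\tag{1}$$

So if concepts have descriptions of polynomial length, randomization does not affect which classes are learnable with polynomially many queries. Does it affect which classes are learnable in polynomial *time*?

There are good reasons to expect that it does not. Under the circuit lower bounds that give P = BPP, Oliveira and Santhanam [14] derandomize learning with membership queries. When hypotheses are not confined to a prescribed class, Gavinsky and Owshanko [7] show that the adversary gains nothing from knowing the learner's coins in advance. However, the adversary sees the hypotheses and is computationally unbounded, so a pseudorandom generator need not fool it. We prove that for proper learning this obstacle cannot be overcome.

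- If collisions in compressing circuits are hard to find in the worst case, then some class is properly learnable in randomized, but not in deterministic, polynomial time (Theorem 4.1 and Corollary 5.4).
- If they are subexponentially hard to find, then the gap is between five queries in polynomial time and deterministic time $2^{n^{\Omega(1)}}$.
- In both cases, a deterministic learner cannot even eliminate one of two candidates. Hence the first inequality in (1) has no analogue for time.
- If moreover NP ≠ coNP, then there is a separation, for a prescribed hypothesis class, in which the adversary sees each coin as soon as it is tossed (Theorem 6.1).

The classes are constructed for this purpose. Some unproved assumption is unavoidable: by (1) and a theorem of Hellerstein et al. [8], the first separation implies P ≠ NP.

The closest earlier results concern counterexample games for the range avoidance problem. Ilango, Li and Williams [9] and Ren, Wang and Zhong [17] give conditional lower bounds for deterministic players whose number of rounds is fixed before the size of the instance. Once a sufficiently large polynomial number of rounds is allowed, that game can be won deterministically under standard assumptions [9]. Our lower bound holds for one class against all polynomial-time learners.

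The construction starts from an idea of Rabin [16]. If we choose a random $x$ and ask for a preimage of $g(x)$, we are likely to obtain a collision. Our class lets the learner make this request only after proving that it knows a preimage. The proof hides which preimage a randomized learner knows. A deterministic learner can be rewound, and then be handed its own preimage.

Signatures enforce the order of the messages; for earlier uses of cryptography to limit queries, see [2, 6]. A learner may interleave and restart its proofs, so the rewinding must be recursive. That idea comes from concurrent and resettable zero knowledge [18, 4]. Trading a constant number of rounds for quasi-polynomial simulation time is due to Pass and Venkitasubramaniam [15]. We give a self-contained analysis, which must also show that signatures from discarded computations cannot leak back to the learner.

Section 2 fixes the model and Section 3 prepares two tools. Sections 4 and 5 prove the upper and the lower bound. Section 6 treats public coins and unrestricted hypotheses.

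## 2 Basic Definitions and Notations

We identify concepts with subsets of $X_n=\{0,1\}^{\mathrm{poly}(n)}$, where $n\ge2$. Tuples are encoded injectively and padded as needed. A class $\mathcal C=(\mathcal C_n)$ is *efficiently represented* if its concepts have representations of length $\mathrm{poly}(n)$ that can be recognized and evaluated in polynomial time. A concept may have several representations.

**The Learning Game** The adversary fixes a target $C_*\in\mathcal C_n$, and the learner receives $n$. A *membership query* asks whether a given point lies in $C_*$. An *equivalence query* presents a representation of a hypothesis $H\in\mathcal H_n$. It is answered by YES if $H=C_*$, and by a point of $H\triangle C_*$ otherwise. Learning is *proper* if $\mathcal H=\mathcal C$.

As in [19], the adversary is computationally unbounded. It knows the learner's program and sees its queries, but not its random bits. Our randomized learners never err, and their time is the expected time against the worst adversary. Our lower bounds allow the final output to have any format.

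**The Halving Game** Let $\mathcal V$ consist of two distinct concepts. An answer is *neutral* if it is correct for both. A deterministic algorithm *halves $\mathcal V$ in time $T$* if no sequence of neutral answers makes it stop or run for more than $T$ steps. In other words, it must reach a query that has no neutral answer. A deterministic learner with running time $T$ halves every such $\mathcal V\subseteq\mathcal C_n$ in time $T$.

**Collisions** Let $\mathcal G_n$ be the set of circuits $g:\{0,1\}^{2n}\to\{0,1\}^n$ with at most $n^2$ gates. A *collision* of $g$ is a pair $x\ne x'$ with $g(x)=g(x')$. COLLISION is the problem of finding one, given $g$.

By iteration and padding, finding a collision in any compressing circuit reduces to COLLISION. So COLLISION is complete for the search class PWPP. A randomized polynomial-time algorithm for it would break every collision-resistant hash family and would factor integers [11].

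For a string of $n$-bit blocks, let
$$g^*(u_1\cdots u_t)=g(\cdots g(g(u_1,u_2),u_3)\cdots,u_t).$$
Two different strings of equal length with the same value under $g^*$ yield a collision of $g$: compare the two computations backwards.

## 3 Proofs of Knowledge and Signatures

Both constructions in this section are classical. We include proofs because we need guarantees for every individual circuit $g$. The first combines Blum's protocol [3] with the commitments of [5].

**Lemma 3.1** *There is a polynomial-time protocol with common input $g\in\mathcal G_n$ and $y\in\{0,1\}^n$, of the following form. A prover who knows some $x\in g^{-1}(y)$ sends an announcement $a$, receives a challenge $e\in\{0,1\}^n$, and sends a response $z$. A deterministic test then accepts or rejects $(y,a,e,z)$. Moreover:*

1. *The prover's transcripts are always accepted.*
2. *For any rule that chooses $e$ from $a$, the transcripts produced with two preimages of $y$ have statistical distance at most $4^{-n}$.*
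3. *From accepted transcripts $(y,a,e,z)$ and $(y,a,e',z')$ with $e\ne e'$, one can compute in polynomial time a preimage of $y$ or a collision of $g$.*

**Proof** To commit to a bit $b$, choose $u,u'\in\{0,1\}^M$ uniformly and send $(g^*(u),\,u',\,u\cdot u'\oplus b)$, where the inner product is taken modulo 2. To open the commitment, reveal $u$. Openings to both bits yield a collision. By the leftover hash lemma, commitments to 0 and to 1 have distance at most $\delta=2^{(n+1-M)/2}$.

The standard NP-completeness reduction turns $(g,y)$ into a digraph $\Gamma$ on $\nu=\mathrm{poly}(n)$ vertices. Preimages of $y$ and Hamiltonian cycles of $\Gamma$ can be converted into each other efficiently.

For each $j\le n$, the prover picks a random permutation $\pi_j$ and commits to the adjacency matrix of $\pi_j(\Gamma)$. If bit $j$ of the challenge is 0, it reveals $\pi_j$ and opens the whole matrix. Otherwise it opens only the entries on the image of its cycle. The test checks, respectively, that the matrix is that of $\pi_j(\Gamma)$, or that the opened entries are ones and form a Hamiltonian cycle.

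Property 1 is immediate. Answers to both values of one challenge bit either open an entry in two ways or exhibit a Hamiltonian cycle of $\Gamma$. This gives Property 3.

For Property 2, regard each opening as being drawn only when it is needed, from its conditional distribution given the commitment and the bit to be revealed. (Use a fixed string if that distribution is undefined.) Now draw all commitments as commitments to 0. This changes the transcript distribution by at most $n\nu^2\delta$.

After this change, the challenge is independent of the permutations. For each $j$, the prover reveals either a uniform permutation and its matrix, or a uniform Hamiltonian cycle of the complete digraph. The transcript distribution therefore no longer depends on $x$. Choose $M=\mathrm{poly}(n)$, a multiple of $n$, such that $2n\nu^2\delta\le4^{-n}$. •

The second tool is the Lamport–Merkle signature scheme [13] for messages of length $\ell$. Given $g$ and $D\le n$, the signer draws independent uniform *secrets*
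$$u[\iota,j,b]\in\{0,1\}^{2n}\qquad(\iota\in\{0,1\}^D,\ 1\le j\le\ell,\ b\in\{0,1\}).$$
Let $P_\iota$ be the list of the $2\ell$ values $g(u[\iota,j,b])$. In a binary tree of depth $D$, label leaf $\iota$ by $g^*(P_\iota)$, and label each inner node by $g$ applied to the labels of its children. The *key* $v$ consists of $D$ and the root label.

The signature of $m$ *under index $\iota$* consists of $\iota$, the list $P_\iota$, the labels of the siblings along the path to $\iota$, and the secrets $u[\iota,j,m_j]$. A purported signature is *valid* if it reproduces the root label and its purported secrets have the listed images. Its length and its verification time are $\mathrm{poly}(n,\ell)$, whatever $D$ is.

Consider an algorithm that receives $g$, $v$ and signatures of its choice, and then outputs one signed message. A *forgery* is a valid signature of some $m$ under some $\iota$, where the algorithm received at most one signature under $\iota$, and that one was not for $m$.

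**Lemma 3.2** *For any such algorithm, the probability that it outputs a forgery from which the signer does not obtain a collision is at most $2^{D+1-n}\ell$.*

**Proof** If the list in the forgery differs from $P_\iota$, then comparing the two computations of the root gives a collision. Otherwise the forgery contains a preimage of $g(u)$ for some secret $u=u[\iota,j,m_j]$ that was never handed out. This gives a collision unless the preimage is $u$ itself.

Fix a triple $(\iota,j,b)$ and all randomness except $u=u[\iota,j,b]$. As long as $u$ is not handed out, the algorithm's behavior is determined by $g(u)$. Hence it reproduces $u$ in this position for at most $2^n$ of the $2^{2n}$ values of $u$. Sum over the $2^{D+1}\ell$ triples. •

## 4 A Class That Is Easy for Randomized Learners

Let $k=k(n)$ be computable in polynomial time, with $2\le k\le n$. A *name* is a pair $\eta=(g,v)$, where $g\in\mathcal G_n$ and $v$ is any string in the format of a key. A *header* is a tuple $\alpha=(y,a_1,\dots,a_k)$, where $y\in\{0,1\}^n$ and the $a_i$ have the format of announcements. The messages to be signed are triples $(\alpha,i,e)$, of length $\ell=\mathrm{poly}(n)$.

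For a given name, we define requests and replies.

- A *request of stage 0* is a header $\alpha$.
- A *request of stage $i$*, for $1\le i\le k$, is a tuple $(\alpha,i,e,\sigma,z)$ such that $\sigma$ is a valid signature of $(\alpha,i,e)$ and $(y,a_i,e,z)$ is accepted.
- A *reply* to a request of stage $i<k$ with header $\alpha$ is a challenge $e'$ together with a valid signature of $(\alpha,i+1,e')$.
- A *reply* to a request of stage $k$ with header $\alpha$ is a preimage of $y$ under $g$.

The class $\mathcal C^{(k)}_n$ consists of the empty concept and, for every name $\eta=(g,v)$, the following concepts.

- For each request $q$, the concept $\{\langle\eta\rangle\}\cup\{\langle\eta,q,r\rangle: r\text{ is a reply to }q\}$, represented by $(\eta,q)$.
- For each collision $c$ of $g$, the concepts $\{\langle\eta\rangle\}$ and $\{\langle\eta\rangle,\langle\eta,c\rangle\}$, represented by $(\eta,c,0)$ and $(\eta,c,1)$.

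This class is efficiently represented.

**Theorem 4.1** *A randomized algorithm learns $\mathcal C^{(k)}$ from proper equivalence queries in expected polynomial time. With probability at least $1-2^{1-n}$, it asks at most $k+3$ queries.*

**Proof** Every point of the target, other than its name point $\langle\eta\rangle$, determines a representation of the target. The learner stops whenever it receives such a point or the answer YES. Its first hypothesis is empty, so we may assume that it receives the name $\eta=(g,v)$ of the target. From then on, querying $(\eta,q)$ either ends the game or returns a reply to $q$.

The learner draws $x\in\{0,1\}^{2n}$ uniformly. It starts $k$ independent copies of the prover of Lemma 3.1 and forms the header $(g(x),a_1,\dots,a_k)$. It then queries requests of stages $0,\dots,k$ in turn, each time responding to the signed challenge just received. The last reply is a preimage $x'$ of $y=g(x)$.

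If $x'=x$, the learner starts again with a new $x$. Otherwise it has a collision $c$ and queries $(\eta,c,0)$. The answer is YES or a point that determines the target. If the first attempt succeeds, at most $k+3$ queries are used.

It remains to bound the probability that $x'=x$. Switch the $k$ provers, one at a time, to the lexicographically first preimage of $y$. By Lemma 3.1, this changes the probability by at most $k4^{-n}\le2^{-n}$. After the switch, $x'$ is independent of $x$ given $y$. The probability is then at most
$$\sum_{y\in\mathrm{range}(g)}\frac{|g^{-1}(y)|}{2^{2n}}\cdot\frac1{|g^{-1}(y)|}\le2^{-n}.$$
Thus each attempt fails with probability at most $2^{1-n}$, whatever happened before it. •

## 5 The Hardness of Deterministic Halving

For a name $\eta=(g,v)$, let $c_g$ be the lexicographically first collision of $g$, and put
$$\mathcal V_\eta=\bigl\{\{\langle\eta\rangle\},\ \{\langle\eta\rangle,\langle\eta,c_g\rangle\}\bigr\}.$$

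**Theorem 5.1** *Let $A$ be a deterministic algorithm that uses membership queries and proper equivalence queries for $\mathcal C^{(k)}_n$. Suppose that, given any name $\eta$, it halves $\mathcal V_\eta$ in time $T\ge n$. Then, given $T$, a collision of any $g\in\mathcal G_n$ can be found in expected time $T^{O(d^2)}$, where $d=\lceil\log T/\log k\rceil$.*

The proof simulates an adversary for $A$. Put
$$R=100(k+1)T^{d+1},\qquad N=4T(TR)^d,\qquad D=\lceil\log(10N^2)\rceil .$$
Then $N=T^{O(d^2)}$. If $2^n<1000\,\ell N^2$, evaluating $g$ on $2^n+1$ inputs is fast enough. We may therefore assume that
$$2^n\ge1000\,\ell N^2.\tag{2}$$

We act as the signer of Section 3, generate a key $v$, and give $\eta=(g,v)$ to $A$. Its queries are of three kinds.

- *Collision queries* are membership queries $\langle\eta,c\rangle$ and hypotheses $(\eta,c,b)$, where $c$ is a collision of $g$. They solve our problem.
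- *Requests* are hypotheses $(\eta,q)$. Any reply $r$ to $q$ gives the neutral counterexample $\langle\eta,q,r\rangle$.
- All other queries have a fixed neutral answer. A membership query is answered 1 exactly at $\langle\eta\rangle$. A hypothesis that is empty or has another name receives the counterexample $\langle\eta\rangle$.

The only difficulty is to reply to requests of stage $k$.

**States** A *state at time $t$* has three parts:

- a history of $t-1$ answered queries, which determines the next query $Q_t$;
- a set $K$ of *records* $(\alpha,i,e,z)$, taken from requests;
- a partial function $w$ from headers to preimages.

Initially all three are empty. A header $\alpha$ is *solved* if $K$ contains records $(\alpha,i,e,z)$ and $(\alpha,i,e',z')$ with $e\ne e'$. A request $(\alpha,i,e,\sigma,z)$ is *foreign* if $(\alpha,i,e)$ was not signed in any answer of the history.

**Runs** A *run of level $j$* starts from a state and is given challenges $e_1,\dots,e_T$. It performs at most $k^j$ rounds. The round at time $t$ consists of four steps.

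1. Compute $Q_t$. Stop if $A$ halts or exceeds $T$ steps, if $Q_t$ is a collision query, or if $Q_t$ is foreign. Otherwise, if $Q_t$ is a request of positive stage, insert its record into $K$.
2. If $j\ge1$, draw $\lambda\in\{0,\dots,R-1\}$ uniformly and perform $\lambda$ *look-aheads*, one after another. A look-ahead is a run of level $j-1$ from the current state, with fresh uniform challenges. Only its additions to $K$ are kept. Call the resulting state $Z_t$.
3. If $Q_t$ is the first request of stage $k-1$ with its header $\alpha$ in the history, and $\alpha$ is solved, apply Lemma 3.1(3). Stop if this gives a collision. Otherwise store the preimage as $w(\alpha)$.
4. Answer $Q_t$. For a request of stage $i<k$ with header $\alpha$, use $e_t$ and the signature of $(\alpha,i+1,e_t)$ under the index formed by the first $D$ bits of $e_t$. For a request of stage $k$, use $w(\alpha)$. If $w(\alpha)$ is undefined, stop; the run is *stuck on $\alpha$*.

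Let $t_i(\alpha)$ be the time of the first request of stage $i$ with header $\alpha$ in the history. A request of stage $i\ge1$ that passes Step 1 is not foreign. Consequently:

> (∗) Its challenge was issued in an earlier answer, at a time at least $t_{i-1}(\alpha)$. In particular, $t_0(\alpha)<t_1(\alpha)<\dots<t_i(\alpha)$.

A run that starts at time $s$ *fails* if it gets stuck on a header $\alpha$ with $t_0(\alpha)\ge s$. By (∗), a run of level 0 cannot fail.

**Shadows** Let $\rho$ be a run of level $j\ge1$ that completes Step 2 at time $s$. Its *shadow at $s$* is a run of level $j-1$ from $Z_s$, with the *same* challenges as $\rho$ and fresh internal randomness. A shadow has no effect on $\rho$.

A shadow at $s$ is *productive* if, in one of its own executions of Step 1, it inserts a record $(\beta,i,e_t,z)$, possibly already present, such that

- $t\ge s$,
- the header $\beta$ occurs among $Q_1,\dots,Q_s$, and
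- $\beta$ is unsolved in $Z_s$.

**The Experiment** Draw $e_1,\dots,e_T$ uniformly. Perform two *main runs* of level $d$ from the initial state, both with these challenges and the same signer, but with independent internal randomness. Also perform all their shadows, all shadows of those shadows, and so on. Look-aheads have no shadows.

We say that a collision is *exposed* if some run meets one in Step 1 or Step 3, or if two different preimages of the same string are computed anywhere in the experiment.

There are at most $2(T+\dots+T^d)\le4T^d$ possible shadows, each specified by a main run and a sequence of times. The main runs and their nested look-aheads draw at most $N$ challenges. The experiment takes time $N^{O(1)}$.

**Lemma 5.2** *Suppose that no collision is exposed. If a main run or a shadow fails, then one of its shadows fails or is productive.*

**Proof** Let $\rho$ have level $j\ge1$ and fail on $\alpha$. The times $t_0(\alpha)<\dots<t_k(\alpha)$ all lie within its $k^j$ rounds. So there is an $i$ with
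$$t_i(\alpha)-t_{i-1}(\alpha)<k^{j-1}.$$
Let $s=t_{i-1}(\alpha)$, and let $\tilde\rho$ be the shadow at $s$. It is allowed enough rounds to reach time $t_i(\alpha)$.

The header $\alpha$ is unsolved in $Z_s$. Otherwise, since $K$ only grows, $\rho$ would have defined $w(\alpha)$ at time $t_{k-1}(\alpha)\ge s$.

As long as both runs continue, they have the same history. Indeed, they use the same challenges and signatures, and their preimages agree because no collision is exposed. The stopping conditions of Step 1 depend only on the history. Hence there are two cases.

*Case 1: $\tilde\rho$ completes Step 1 at time $t_i(\alpha)$.* By (∗), it inserts a record $(\alpha,i,e_t,z)$ with $t\ge s$. So it is productive.

*Case 2: before that time, $\tilde\rho$ gets stuck on a header $\beta$, although $\rho$ answers the same request.* The value $w(\beta)$ can be assigned only at time $t_{k-1}(\beta)$. If this time were smaller than $s$, the two runs would agree on $w(\beta)$. Thus $t_{k-1}(\beta)\ge s$. It follows that $\beta$ is unsolved in $Z_s$, because otherwise $\tilde\rho$ would have defined $w(\beta)$.

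If $t_0(\beta)\ge s$, then $\tilde\rho$ fails. Otherwise $\beta$ occurs among $Q_1,\dots,Q_s$. In the round in which it gets stuck, $\tilde\rho$ inserts a record $(\beta,k,e_t,z)$, and (∗) gives $t\ge t_{k-1}(\beta)\ge s$. So it is productive. •

**Lemma 5.3** *Each possible shadow exists and is productive with probability at most $(k+1)T/R+kT^22^{-n}$.*

**Proof** Consider the shadow of $\rho$ at time $s$. Condition on the signer's secrets and on the state of $\rho$ just before Step 2 at that time. This state does not depend on $e_s,\dots,e_T$, even if $\rho$ is itself a shadow. Neither do the look-aheads in this step.

Let $B$ be the set of headers in $Q_1,\dots,Q_s$. Give a header $\beta\in B$ the score $k+1$ if it is solved. Otherwise, its score is the number of stages $i$ for which $K$ contains a record $(\beta,i,\cdot,\cdot)$. The total score $\Phi$ never decreases and is at most $(k+1)T$.

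Imagine continuing Step 2 until $R$ look-aheads have been performed. At most $(k+1)T$ of them increase $\Phi$. Given $Z_s$, the shadow has the same distribution as look-ahead number $\lambda+1$. Since $\lambda$ is uniform, the shadow increases $\Phi$ with probability at most $(k+1)T/R$.

A productive shadow increases $\Phi$ unless one of $e_s,\dots,e_T$ already occurs, in $Z_s$, in a record of an unsolved header from $B$. These records contain at most $kT$ distinct challenges. So this exception has probability at most $kT^22^{-n}$. •

**Proof of Theorem 5.1** We exclude three events.

1. Some shadow is productive. By Lemma 5.3 and (2), this has probability at most $0.04+4kT^{d+2}2^{-n}\le0.05$.
2. Among the challenges drawn by the main runs and their nested look-aheads, two have the same first $D$ bits. Here the shared sequence is counted once. This has probability at most $N^22^{-D-1}\le0.05$.
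3. The event of Lemma 3.2 occurs for one of the main runs. Here a main run, together with its nested look-aheads, is regarded as an algorithm that outputs the signed message in its final foreign request, if there is one. By (2), this has probability at most $2^{D+2-n}\ell\le0.08$.

With probability more than $3/4$, none of these events occurs. Assume this, and assume that no collision is exposed. We show that the signer obtains one.

By Lemma 5.2 and induction on the level, neither main run fails. Since the main runs start at time 1, neither gets stuck. All their answers are neutral for $\mathcal V_\eta$. By the assumption on $A$, they cannot see it halt or exceed $T$ steps, and they cannot complete $k^d\ge T$ rounds. Therefore both stop at a foreign request.

Their histories agree, as in the proof of Lemma 5.2, so this is the *same* request. It contains a valid signature, under some index $\iota$, of a message $m$ that was not signed in the common history.

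At most one of the challenges in event 2 begins with $\iota$. If there is none, no signature was requested under $\iota$ by either main run or its look-aheads. If it belongs to the shared sequence, each main run received at most one signature under $\iota$. That signature is in the history, so it is not for $m$. If the challenge belongs to a look-ahead of one main run, then the other main run and its look-aheads received no signature under $\iota$.

In every case, one main run has produced a forgery. Since event 3 does not occur, the signer obtains a collision. We repeat the experiment until it succeeds. •

Taking $k=n$ makes $d$ constant for polynomial $T$. Taking $k=2$ gives collisions in time $2^{O(\log^3T)}$. Together with Theorem 4.1, this yields the separations.

**Corollary 5.4**

1. *If COLLISION has no randomized polynomial-time algorithm, then the class $\mathcal C^{(k)}$ with $k=n$ is properly learnable in randomized polynomial time from equivalence queries. It is not properly learnable in deterministic polynomial time, even with membership queries.*
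2. *If COLLISION has no randomized algorithm with time $O(2^{n^\varepsilon})$, where $\varepsilon>0$, then no deterministic algorithm properly learns $\mathcal C^{(2)}$ in time $2^{n^{\varepsilon/4}}$, even with membership queries. A randomized polynomial-time learner needs only five equivalence queries, with probability at least $1-2^{1-n}$.*

The lower bounds extend to randomized learners whose entire random tape is shown to the adversary in advance. Suppose such a learner has expected time at most $T/2$. By Markov's inequality, for each name $\eta$ at least half of the tapes give a deterministic algorithm that halves $\mathcal V_\eta$ in time $T$. The bounds on events 1–3 hold for every algorithm. So the experiment, with a random tape fixed at its start, succeeds with probability at least $1/4$. Under our assumption, the theorem of [7] on known coins therefore has no counterpart for proper learning.

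## 6 Public Coins and Unrestricted Hypotheses

The learner of Theorem 4.1 keeps $x$ secret. We next show that it can be enough for *future* coins to be unpredictable.

We use the interactive proof for unsatisfiability from [12]. For a formula $\varphi$, it has $p=\mathrm{poly}(|\varphi|)$ rounds. Each consists of a prover message $m_i$ followed by a public random string $e_i$, both of polynomial length. The verdict is computed from the transcript in polynomial time. If $\varphi$ is unsatisfiable, an honest prover running in time $2^{\mathrm{poly}(|\varphi|)}$ is always accepted. Otherwise every prover is rejected with probability at least $1/2$.

**Theorem 6.1** *Assume that NP ≠ coNP. Assume also that, for some $\varepsilon>0$ and all large $n$, no circuit of size $2^{n^\varepsilon}$ solves COLLISION on all of $\mathcal G_n$. Then there are efficiently represented classes $\mathcal C\subseteq\mathcal H$ with the following properties.*

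1. *$\mathcal C$ is learnable in expected polynomial time by equivalence queries from $\mathcal H$, even if the adversary sees each random bit as soon as it is drawn.*
2. *$\mathcal C$ is not learnable in deterministic polynomial time by these queries and membership queries.*

**Proof** We modify the construction of Section 4. A name is now $\eta=(g,v,\varphi)$ with $|\varphi|\le n$. A request is a transcript $\tau=(m_1,e_1,\dots,m_i,e_i)$ with $0\le i\le p$. If $i\ge1$, it must carry a valid signature of $(m_1,e_1,\dots,m_i)$.

For $i<p$, a reply is a message $m$ with a valid signature of $(\tau,m)$. For $i=p$, there is one dummy reply if $\tau$ is accepted, and no reply otherwise.

The class $\mathcal C$ contains the empty concept. For each name and each satisfying assignment $c$ of its formula, it also contains $\{\langle\eta\rangle\}$ and $\{\langle\eta\rangle,\langle\eta,c\rangle\}$, represented by $(\eta,c,0)$ and $(\eta,c,1)$. The class $\mathcal H$ contains, in addition, the concepts represented by requests.

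The randomized learner obtains the name and then plays the verifier. Since $\varphi$ is satisfiable, each attempt ends the game or reaches a rejected transcript with probability at least $1/2$. A rejected transcript represents $\{\langle\eta\rangle\}$, and the answer to this hypothesis determines the target.

Now let $A$ be a deterministic learner with polynomial running time $T(n)$. Given $\varphi$, put $n=|\varphi|^\kappa$ for a large constant $\kappa$. A *certificate* for $\varphi$ consists of a name $(g,v,\varphi)$ and a sequence of answers that makes $A$ halt or exceed $T$ steps. The answers must be valid replies or the fixed answers of Section 5. No query may have the form $\langle\eta,c\rangle$ or $(\eta,c,b)$ with $c$ satisfying $\varphi$.

Certificates can be checked in polynomial time. A satisfiable formula has none, because the answers would be neutral for two concepts of $\mathcal C$.

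Suppose that a long unsatisfiable formula $\varphi$ has no certificate. Given any $g\in\mathcal G_n$, generate a key with $D=\lceil\log T\rceil$. Answer $A$ with the honest prover, using a new index for each signature. As long as $A$ presents only messages that we have signed, its transcripts follow the honest prover, so every request has a reply. Since there is no certificate, $A$ must present a forgery within $T$ steps.

By Lemma 3.2, we obtain a collision with probability at least $1/2$, in time $2^{\mathrm{poly}(|\varphi|)}\mathrm{poly}(n)$. Since $|\mathcal G_n|\le2^{\mathrm{poly}(n)}$, we can repeat this polynomially many times and fix the random bits to obtain a circuit that works for every $g$. For large $\kappa$, its size is below $2^{n^\varepsilon}$, a contradiction.

Hence all sufficiently long unsatisfiable formulas have certificates. This gives NP = coNP. •

Finally, the restriction on hypotheses is essential. The following observation, in the spirit of [7, 14], is included for contrast.

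**Theorem 6.2** *Assume that some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$. Let $\mathcal C\subseteq\mathcal H$ be efficiently represented. If $\mathcal C$ is learnable in randomized polynomial time with hypotheses from $\mathcal H$, then it is learnable in deterministic polynomial time with the same query types and with circuits as hypotheses.*

**Proof** By [10], the assumption lets us construct in polynomial time a multiset of strings that approximates, within $1/4$, the acceptance probability of every circuit of a given polynomial size.

Treat the output of the randomized learner $A$ as a last equivalence query, and let $T$ bound its expected time. Given a list $S$ of correctly labeled points, run $A$ for at most $4T$ steps. Answer each equivalence query by the first counterexample in $S$, and pass membership queries to the real adversary. Call a tape *good* if $A$ reaches a hypothesis consistent with $S$.

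These answers extend to a legal adversary, so at least $3/4$ of all tapes are good. For $|S|\le16T$, goodness is decided by a polynomial-size circuit with $S$ and the target built in. Hence we can construct one multiset $\Omega$ of tapes, at least half of which are good for each such list and target.

Start with the empty list. Query the majority vote of the hypotheses reached on the good tapes in $\Omega$, append the counterexample to $S$, and repeat. For each tape, the number of queries answered from $S$ never decreases and is at most $4T$. Each counterexample increases this number for at least $|\Omega|/4$ tapes. So there are at most $16T$ counterexamples. •

Three questions remain open.

- Do one-way functions suffice for the first separation in Corollary 5.4?
- Can Theorem 6.1 be obtained with $\mathcal H=\mathcal C$?
- Does any of the commonly studied representation classes need randomness for efficient proper learning?
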